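# Safe Guaranteed Exploration in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prajapat, Köhler, Turchetta, Krause and Zeilinger proved that a non-linear system can explore an unknown constraint safely and completely in finite time. Their theorem requires a growth condition on the kernel and two geometric conditions on reachable sets, and its time bound charges one round trip for every measurement. We improve both the hypotheses and the bound. First, we drop the growth condition and replace the geometric conditions by a weaker one. The new condition is necessary for Matérn kernels, and it holds for cars and unicycles with bounded inputs. Second, we determine the optimal exploration time for Matérn kernels of any smoothness $\nu>0$, in dimension $d\ge2$, and fully actuated systems of order $r$. At tolerance $\epsilon$ it is $\Theta(\epsilon^{-\alpha})$ with $\alpha=\frac{d-1}{\nu}+\frac{1-1/r}{\nu+d/2}$. For a planar robot with bounded acceleration and $\nu=3/2$, the exponent falls from $10$ to $13/15$.

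## I. Introduction

*Motivation:* A robot in an unknown environment can measure only where it already knows that it can go safely. Two questions decide whether it can finish its task. Do its dynamics let it get close enough to the edge of the known region to enlarge that region? If so, how long does exploration take? Counting measurements answers neither question, since a fast sensor takes many measurements during one maneuver.

*Related work:* Guarantees for safe exploration with Gaussian processes (GPs) were first obtained on finite domains [2], [3]. Our starting point is Theorem 2 of Prajapat et al. [1], which treats continuous non-linear systems. It guarantees exploration within time $n^\star(T+T_c)$. Here $T$ is the planning horizon, $T_c$ is a transfer time, and $n^\star=n^\star(\epsilon)$ is the largest $n$ with
$$n\le \frac{8\,\beta_n\gamma_n}{\epsilon^2\log(1+\varsigma^{-2})},$$
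where $\varsigma$ is the noise level, $\gamma_n$ the information gain and $\beta_n$ a confidence parameter. The theorem assumes that $\beta_n\gamma_n$ is sublinear, and that the reachable sets satisfy a regularity condition and a boundary condition [1, Assumptions 2, 4, 5].

Later work treats unknown dynamics under similar growth conditions [4], [5]. The paper [4] explores a connected set of policies and adapts the sample lower bounds of [6]. Minimum-time learning of a GP field is studied in [7], for a unit-speed robot without unknown constraints. Tour times of dynamical systems through known targets are studied in [8], [9]. To our knowledge, [1] gives the best available time bound for the present problem, and no lower bound on the time spent moving was known.

*Contributions:* We determine when exploration can be guaranteed and, for a broad class of systems, how long it takes.

> *For Matérn constraints and systems of order $r$, the optimal time of safe exploration is $\Theta(\epsilon^{-\alpha})$, with no logarithmic gap.*

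*i)* Theorem 1 guarantees exploration for every continuous kernel on a compact domain under one condition on the dynamics, *boundary access*. For Matérn kernels this condition is necessary.

*ii)* Theorem 2 gives an algorithm that explores in time $O(\epsilon^{-\alpha})$, for all horizons at once.

*iii)* Theorem 3 shows that no algorithm is faster, even for one fixed horizon and with unlimited exact measurements.

The table compares the bounds for Matérn kernels, a fixed noise level and instantaneous measurements, as in [1]. Its first row uses $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ [10].

| Result | Time | $d=r=2,\ \nu=3/2$ |
|---|---|---|
| [1], for $\nu>d/2$ | $\tilde O(\epsilon^{-2(2\nu+d)/(2\nu-d)})$ | $\epsilon^{-10}$ |
| Any method with fixed time per measurement | $\Omega(\epsilon^{-2-d/\nu})$ | $\epsilon^{-10/3}$ |
| Theorem 1 | $\tilde O(\epsilon^{-d/\nu})$ | $\epsilon^{-4/3}$ |
| Theorems 2 and 3 | $\Theta(\epsilon^{-\alpha})$ | $\epsilon^{-13/15}$ |

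*Notation:* Distances in $\mathbb R^d$ use the maximum norm $\|\cdot\|$. We write $\overline S$, $S^\circ$ and $\partial S$ for closure, interior and boundary. For closed $S\subseteq D$, the boundary relative to $D$ is $\partial_DS=S\cap\overline{D\setminus S}$. The symbol $\tilde O$ hides logarithms. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d$, the kernel and the parameters $r,a_\pm$ of Assumption 3.

## II. Problem Statement

Consider a known system
$$\dot x(t)=f(x(t),a(t)),\qquad x(0)=x_s,$$
with $f$ Lipschitz and piecewise continuous input. A trajectory is *admissible* if it satisfies the known constraints $x(t)\in\mathcal X$, $a(t)\in\mathcal A$. A continuous map $\chi$ assigns to each state a *position* $z=\chi(x)$ in a compact set $D\subset\mathbb R^d$. Safety means $q(z(t))\ge0$ for all $t$, where $q:D\to\mathbb R$ is unknown. The theory of [1] takes $\chi$ to be the identity, and its simulations use the planar position.

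A measurement returns $q(z(t))$ plus conditionally $\varsigma$-sub-Gaussian noise, and may be taken in motion. Successive measurements must be at least $\Delta\ge0$ apart in time. No spacing is imposed in [1]. This is the case $\Delta=0$, in which measurement times may coincide.

**Assumption 1 (Regularity).** The kernel $k$ is continuous and positive definite, with $k(z,z)\le1$. The function $q$ belongs to its reproducing kernel Hilbert space (RKHS), and $\|q\|_k\le B$ for a known $B$.

**Assumption 2 (Terminal set).** We know a closed set $S_0\subseteq D$ on which $q\ge0$, and a control invariant set $\mathbb X\ni x_s$ with $\chi(\mathbb X)\subseteq S_0$. Any state of $\mathbb X$ can be steered admissibly to any other within time $T_c$, with positions in $S_0$.

A *round trip* is an admissible trajectory that starts and ends in $\mathbb X$. Its *trace* is the set of its positions. The reachable returnable set $\mathcal R_T(S)$ consists of the states on round trips of duration $T$ with trace in $S$. Put $Z_T(S)=\chi(\mathcal R_T(S))$.

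*Objective:* For functions $l,u$ on $D$ and a tolerance $\epsilon>0$, let
$$S^q=\{q\ge0\},\quad S^{q,\epsilon}=\{q\ge\epsilon\},\quad S^p=\{l\ge0\},\quad S^{o,\epsilon}=\{u\ge\epsilon\}.$$
We use the exploration objective of [1], with a fixed terminal set.

**Objective 1 (Maximum safe domain exploration).** Return bounds $l\le q\le u$ such that
$$\mathcal R_T(S^{q,\epsilon})\subseteq\mathcal R_T(S^{o,\epsilon})\subseteq\mathcal R_T(S^p)\subseteq\mathcal R_T(S^q).$$

The outer inclusions follow from $l\le q\le u$. A run *succeeds* if it is safe throughout, stops in $\mathbb X$ and meets Objective 1. We require success with probability at least $1-p$. Time means physical time; computation is not counted.

*Solution approach:* Section IV treats general dynamics. Section V gives the time-optimal algorithm, and Section VI proves the matching lower bound.

## III. Background on Kernels and Polynomials

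*Readings:* A *reading* is the mean of a block of $M$ consecutive measurements. It is *$\eta$-accurate* if its mean noise has modulus at most $\eta$. By the sub-Gaussian tail bound and a union bound, the choice
$$M=1+\lceil2\varsigma^2\eta^{-2}\log(2N/p)\rceil\tag{1}$$
makes the first $N$ readings $\eta$-accurate with probability at least $1-p$.

*Information gain:* Let $\sigma_n$ be the GP posterior standard deviation given positions $z_1,\dots,z_n$ and noise parameter $\lambda$. Let $\gamma_n(\lambda)$ be the maximum of $\frac12\log\det(I+\lambda^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points, with repetitions allowed. For $g$ in the RKHS,
$$|g(z)|^2\le\sigma_n^2(z)\Big(\|g\|_k^2+\lambda^{-2}\sum_{i\le n}g(z_i)^2\Big),\qquad \sum_{i\le n}\log\Big(1+\frac{\sigma_{i-1}^2(z_i)}{\lambda^2}\Big)\le2\gamma_n(\lambda);\tag{2}$$
see [11]. By compactness, all features $k(\cdot,z)$ lie within $\lambda/2$ of a subspace of some finite dimension $m_\lambda$. As in [10], projection splits $\mathbf K$ into positive semidefinite parts, one of rank at most $m_\lambda$ and one of trace at most $n\lambda^2/4$. Hence
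$$2\gamma_n(\lambda)\le m_\lambda\log(1+n/\lambda^2)+n/4.\tag{3}$$

*Matérn kernels:* On $D=[0,1]^d$, the Matérn RKHS of smoothness $\nu$ is the Sobolev space $H^s(D)$ with $s=\nu+d/2$, up to equivalence of norms [12]. Let $\Pi$ be the polynomials of degree at most $m=\lceil s\rceil$ in each variable, and let $K=(m+1)^d=\dim\Pi$. Write $|q|_{s,R}$ for the Sobolev seminorm of order $s$ on a cube $R$, in Slobodeckij form if $s$ is not an integer. Its square is an integral over $R$ or $R\times R$. Thus cubes with disjoint interiors satisfy
$$\sum_R|q|_{s,R}^2\le CB^2.\tag{4}$$

We use three classical results.

**Fact 1** (Bramble–Hilbert lemma [13], with Sobolev embedding and scaling). For each cube $R\subseteq D$ of side $h_R$, some $P\in\Pi$ satisfies $\sup_R|q-P|\le C_1h_R^\nu|q|_{s,R}$.

In particular, piecewise polynomial interpolation on a grid gives $m_\lambda=O(\lambda^{-d/\nu})$.

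**Fact 2** (Yomdin–Gromov algebraic lemma; see [14]). A subset of $[0,1]^d$ defined by polynomial inequalities is the union of the images of at most $C$ maps $(0,1)^j\to\mathbb R^d$, $j\le d$, of class $C^{r+1}$, whose derivatives up to order $r+1$ are bounded by $C$. Here $C$ depends only on $d$, $r$ and the number and degrees of the polynomials.

**Fact 3** (Wongkew [15]). Let $P\in\Pi$ be nonzero. Within a ball of radius $L$, the points at distance at most $\varrho$ from $\{P=0\}$ have volume at most $C\varrho(L+\varrho)^{d-1}$.

## IV. Safe Exploration for General Dynamics

This section identifies the property of the dynamics on which exploration depends. Throughout it, $\Delta=0$. An algorithm has *horizon $T'$* if it measures only during round trips of duration $T'$. The basic scheme of [1] has $T'=T$.

### A. Boundary access

**Definition 1.** Let $S$ be closed, with $S_0\subseteq S\subseteq D$. The system has *$(T,T')$-boundary access at $S$* if every round trip of duration $T$ with trace $\Gamma\not\subseteq S$ satisfies
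$$\Gamma\cap\partial_DS\cap\overline{Z_{T'}(S)}\ne\emptyset.$$
It has *$(T,T')$-boundary access* if this holds at every such $S$.

In words, whenever a route leaves $S$, the system can safely approach at least one point where that route meets the boundary.

**Proposition 1.**

*(a)* Let $\chi$ be the identity and $D=\mathcal X$. If $\mathcal R_T(S)$ and $\mathcal R_T(D)$ satisfy Assumptions 4 and 5 of [1], with $S$ as the pessimistic set, then $(T,T)$-boundary access holds at $S$.

*(b)* Consider $\dot\xi=G(\xi,a')v$, $\dot v=a$, with position determined by $\xi$ and $\mathbb X=\{(\xi_s,0)\}$. Let $v$ and $a$ be restricted to compact convex sets symmetric about zero, and $\xi$ and $a'$ to arbitrary sets. Then $(T,\pi T/2)$-boundary access holds for every $T$.

Part (b) covers the unicycle and car models of [1] with symmetric velocity and acceleration limits. Appendix A proves the proposition. It also shows that Assumption 5 of [1] fails already for a point mass with bounded acceleration.

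### B. Guaranteeing full exploration

Set $\lambda=\epsilon/(6B)$, and let $N^\star$ be the largest integer $N\ge0$ with $N\log2\le2\gamma_N(\lambda)$. It is finite by (3). Use (1) with $N=N^\star+1$ and $\eta=B\lambda/\sqrt{N^\star+1}$.

*Sampling strategy:* Given readings $y_1,\dots,y_n$ at $z_1,\dots,z_n$, let
$$\mathcal F_n=\{g:\ \|g\|_k\le B,\ g\ge0\text{ on }S_0,\ |g(z_i)-y_i|\le\eta\text{ for }i\le n\}.$$
Let $l$ and $u$ be the pointwise infimum and supremum of $\mathcal F_n$. The following is the sampling rule of [1] with repeated measurements, a standard device in GP optimization [16].

**Algorithm 1.** While some $z\in Z_{T'}(S^p)$ has $u(z)-l(z)\ge\epsilon/2$, transfer to the start of a round trip of duration $T'$ through $z$ with trace in $S^p$. Execute it, take a reading at $z$, and update $l,u$.

**Theorem 1 (Exact condition).** Let Assumptions 1 and 2 hold.

*(a)* Under $(T,T')$-boundary access, Algorithm 1 succeeds within time $N^\star(T'+T_c)$ with probability at least $1-p$. Access is needed only at the final set $S^p$.

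*(b)* Let $k$ be a Matérn kernel, and suppose that $(T,T')$-boundary access fails. Then there are constraints $q_0,q_1$ satisfying both assumptions such that, for all small $\epsilon$, no algorithm of horizon $T'$ succeeds on each of them with probability above $1/2$. This holds even with exact measurements.

*Proof.* (a) Suppose that the first $N^\star$ readings are accurate, and let $n\le N^\star$. Then $q\in\mathcal F_n$, so $l\le q\le u$ and the next trip is safe. Applying (2) to the difference of two members of $\mathcal F_n$ gives $u-l\le\sqrt8B\sigma_n$. The next selected position therefore has $\sigma_n(z_{n+1})\ge\lambda$, and it adds at least $\log2$ to the sum in (2). By the definition of $N^\star$, at most $N^\star$ positions are selected.

The RKHS ball is equicontinuous, so $l$ and $u$ are continuous. At termination, $S^p$ is closed and contains $S_0$, and $u-l\le\epsilon/2$ on $\overline{Z_{T'}(S^p)}$. Suppose that a round trip of duration $T$ has its trace in $S^{o,\epsilon}$ but not in $S^p$. Boundary access gives a point of $\overline{Z_{T'}(S^p)}$ with $l=0$ and $u\ge\epsilon$, a contradiction. This proves the middle inclusion of Objective 1.

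(b) Let $S$ and $\Gamma$ violate Definition 1, and put $E=\overline{Z_{T'}(S)}\subseteq S$. Every closed set $A\subseteq\mathbb R^d$ is the zero set of a smooth function $\omega_A\ge0$. Define
$$q_0=\omega_{\overline{D\setminus S}}-\omega_S,\qquad q_1=q_0+b\,\omega_E,\quad b>0.$$
Then $S^{q_0}=S$, and $q_0>0$ on $S\setminus\partial_DS$, which contains $\Gamma\cap E$. The compact set $\Gamma\cap\{q_0\le0\}$ thus misses $E$, so $q_1>0$ on $\Gamma$ for large $b$. Restrictions of smooth functions to $D$ belong to the RKHS. After scaling by a common factor, both functions satisfy Assumptions 1 and 2. Let $\epsilon\le\min_\Gamma q_1$.

A successful run on $q_0$ measures only in $E$ and returns $S^p\subseteq S$. Since $q_0=q_1$ on $E$, the same random seed produces the same run on $q_1$. That run fails, because success on $q_1$ requires $\Gamma\subseteq S^p$. The two success probabilities therefore sum to at most one. ∎

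For Matérn kernels on a cube, (3) gives $N^\star=\tilde O(\epsilon^{-d/\nu})$ for every $\nu>0$. For a general kernel and $\lambda\le\varsigma$, put $\mu=\lceil\varsigma^2/\lambda^2\rceil$. Repeating points gives $\gamma_N(\lambda)\le\gamma_{\mu N}(\varsigma)$. Since $\beta_n\ge B^2$ in [1], it follows that $\mu N^\star\le n^\star(\epsilon/6)$. Thus $N^\star=O(\epsilon^2)\,n^\star(\epsilon/6)$.

## V. Safe Exploration in Optimal Time

Algorithm 1 still returns to the terminal set after each reading. We now avoid these returns and measure at speed wherever possible. From here on, $D=[0,1]^d$ with $d\ge2$, and $k$ is a Matérn kernel of smoothness $\nu>0$.

**Assumption 3 (Dynamics of order $r$).** Each $z\in D$ is the position of an admissible steady state $x_z$. We have $x_s=x_{z_s}$, $\mathbb X=\{x_s\}$ and $S_0=\{z_s\}$. There are an integer $r\ge1$ and constants $a_-,a_+>0$ with the following properties.

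- *Actuation:* Let $\zeta:[0,\tau]\to D$ be a $C^r$ curve whose derivatives of orders $1,\dots,r$ have norm at most $a_-$ and vanish at both ends. Then $\zeta$ is the position of an admissible trajectory from $x_{\zeta(0)}$ to $x_{\zeta(\tau)}$.
- *Bounded effort:* The position of any admissible trajectory from $x_s$, extended by $z_s$ to negative times, has an $a_+$-Lipschitz derivative of order $r-1$.

For example, let $z^{(r)}=F(x)+G(x)a$ with $x=(z,\dot z,\dots,z^{(r-1)})\in D\times\mathcal V$, where $F,G$ are Lipschitz and $G$ is invertible. The assumption holds by compactness if $\mathcal V$ and $\mathcal A$ are compact, $0\in\mathcal V^\circ$, and all steady-state inputs lie in $\mathcal A^\circ$. This includes fully actuated manipulators with velocity and torque limits, for which $r=2$.

Define
$$\delta=\frac\epsilon B,\qquad\alpha=\frac{d-1}{\nu}+\frac{1-1/r}{\nu+d/2},\qquad n_\epsilon(p)=\delta^{-d/\nu}\Big(1+\frac{\varsigma^2}{\epsilon^2}\log\frac1p\Big).$$

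**Theorem 2 (Exploration time).** Let Assumptions 1–3 hold, and let $\delta,p\le1/2$. With probability at least $1-p$, Algorithm 2 below succeeds for all $T>0$ simultaneously, uses at most $Cn_\epsilon(\delta p)$ measurements, and stops by time
$$C\big(\delta^{-\alpha}+\Delta\,n_\epsilon(\delta p)\big).$$

*Two length scales:* An isolated obstacle can hide at scale $h\asymp\delta^{1/\nu}$, so the robot must pass along lines spaced $h$ apart. However, the norm bound permits obstacles throughout the domain only at the larger scale $\ell=\delta^{1/s}$. A straight run of length $\ell$ has mean speed of order $\ell^{1-1/r}$. This suggests the time
$$h^{1-d}\ell^{-1+1/r}\asymp\delta^{-\alpha}.\tag{5}$$
The algorithm must attain this without knowing where the long runs are, and it must also pass through corridors much thinner than $h$.

*Parameters:* Put $\theta=\epsilon/7$ and $\eta=c_0\theta$, where $c_0\le1/(4K+1)$ is fixed in Section V-B. Divide $D$ into closed *cells* of side $h=1/\lceil C_0\delta^{-1/\nu}\rceil$, with $C_0\ge3$. Then $h\le\ell$. Let $Q^+$ be the union of the cells that meet a cell $Q$. By Fact 1, for large $C_0$ each cell has a polynomial $P_Q\in\Pi$ with
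$$|q-P_Q|\le\eta\quad\text{on }Q^+.\tag{6}$$
The *nodes* $w_1,\dots,w_K$ of $Q$ are the centers of its $K$ equal subcubes. Values at the nodes determine an element of $\Pi$.

Until the last step of the proof of Theorem 2, assume that $\Delta=0$ and that all readings are $\eta$-accurate. Every move starts and ends at a steady state. The next two lemmas are proved in Appendix B.

**Lemma 1 (Moves).**

*(a)* A segment of length $b$ in $D$ can be traversed in time $Cb^{1/r}$.

*(b)* Let $U$ be a subset of a cell defined by at most $2K+1$ inequalities $P\ge0$ with $P\in\Pi$. Then $U$ has at most $C$ components. The robot can move between any two points of a component, without leaving it, in time $Ch^{1/r}$.

**Lemma 2 (Few transitions).** Let $0<\varrho\le\ell$. Consider points at mutual distances at least $\varrho$, each within $5\varrho$ of both $\{q\ge5\theta\}$ and $\{q\le2\theta\}$. There are at most $C\ell^{-1}\varrho^{1-d}$ of them.

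### A. Probing one cell

The procedure PROBE$(Q,z)$ starts at a point $z\in Q$ with $q(z)\ge5\theta$ and finds a safe region around $z$ inside $Q$. It uses the determinant-doubling exchange of Awerbuch and Kleinberg [17].

The procedure maintains a basis $\Lambda_1,\dots,\Lambda_K$ of the linear functionals on $\Pi$, and numbers $y_i$ with
$$|\Lambda_iP_Q-y_i|\le2\eta.\tag{7}$$
Initially $\Lambda_iP=(\eta/B)P(w_i)$ and $y_i=0$. This satisfies (7), because $|P_Q|\le2B$ on $Q$. Let $\varphi_1,\dots,\varphi_K\in\Pi$ be the dual basis, and put
$$\hat q=\sum_iy_i\varphi_i,\qquad\kappa=\max_i|\varphi_i|.$$
By (6) and (7), every $w\in Q$ with $\kappa(w)\le2$ satisfies
$$|\hat q(w)-q(w)|\le(4K+1)\eta\le\theta.\tag{8}$$

PROBE repeats the following steps.

1. If $\kappa(z)\ge2$, set $w=z$, take a reading there, and go to step 4.
2. Let $V$ be the component of $\{w\in Q:\kappa(w)\le2,\ \hat q(w)\ge\theta\}$ that contains $z$. If $\kappa<2$ on $V$, return $(V,\hat q)$.
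3. Choose $w\in V$ with $\kappa(w)=2$. Move to $w$ within $V$, take a reading, and move back.
4. Choose $i$ with $|\varphi_i(w)|\ge2$. Replace $\Lambda_i$ by evaluation at $w$, and $y_i$ by the reading.

**Lemma 3.** PROBE is safe, takes at most $C\log(1/\delta)$ readings, and ends within time $Ch^{1/r}\log(1/\delta)$. Its output $V$ is compact, and $q\ge0$ and $|\hat q-q|\le\theta$ hold on $V$. Every $w\in V$ with $q(w)>2\theta$ is interior to $V$ relative to $Q$.

*Proof.* By (8), the set in step 2 contains $z$ and is safe. Step 4 preserves (7) by (6).

Express the $\Lambda_i$ in the basis of evaluations at the nodes. Their determinant starts at $(\eta/B)^K$, and each exchange multiplies its modulus by $|\varphi_i(w)|\ge2$. It never exceeds $C$, because the Lagrange polynomials of the nodes are bounded by $C$ on $Q$. There are therefore at most $C\log(1/\delta)$ exchanges. Each takes time $Ch^{1/r}$ by Lemma 1(b).

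Finally, if $w\in V$ and $q(w)>2\theta$, then $\hat q(w)>\theta$ and $\kappa(w)<2$. Both inequalities hold on a convex neighborhood of $w$ in $Q$, which thus lies in $V$. ∎

### B. Sweeping a growing box

To *scan* a safe cell $Q$ along a coordinate axis, traverse the $(m+1)^{d-1}$ lines in that direction through its nodes. In each subcube, take one reading from $M$ measurements, placed at the midpoints of $M$ equal pieces of the line.

By (6), the reading at node $w_i$ is within $2\eta$ of $(AP_Q)(w_i)$, where $A$ averages $M$ translates along the axis, each by at most $h$. On $\Pi$, the operator $I-A$ lowers the degree in that variable. Hence $A^{-1}=\sum_{j=0}^m(I-A)^j$. After rescaling $Q$ to the unit cube, this inverse is bounded independently of $M$. Let $\hat q_Q\in\Pi$ be the polynomial for which $A\hat q_Q$ interpolates the readings. Equivalence of norms on $\Pi$ gives
$$|\hat q_Q-q|\le C\eta\le\theta\quad\text{on }Q^+.\tag{9}$$
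Here $C$ depends only on $d$ and $m$, and we choose $c_0$ so that the last inequality holds.

A scan thus estimates $q$ on the neighboring cells too. Moreover, a whole row of safe cells can be scanned in $(m+1)^{d-1}$ straight passes.

The procedure SWEEP$(Q,z)$ starts in a cell $Q$ known to be safe. Let $R_j$ be the box formed by the cells whose centers are within $jh$ of the center of $Q$. Scan $R_0=Q$, and then do the following for $j=0,1,\dots$

1. If $(j+1)h>\ell$, or if $\min_{(Q')^+}\hat q_{Q'}<\theta$ for some cell $Q'\subseteq R_j$, move back to $z$ and return $V=R_j$.
2. Otherwise scan $R_{j+1}\setminus R_j$, face by face and row by row.

The returned estimate is $\hat q(w)=\hat q_{Q'}(w)$, for a fixed choice of cell $Q'\subseteq V$ containing $w$. The *size* of the output is $\rho=(j+1)h\le2\ell$.

**Lemma 4.** SWEEP is safe, takes at most $C(\rho/h)^d$ readings, and ends within time $C(\rho/h)^{d-1}\rho^{1/r}$. On $V$ we have $q\ge0$ and $|\hat q-q|\le\theta$. If $\rho\le\ell$, some point within $2\rho$ of $z$ has $q\le2\theta$.

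*Proof.* If step 1 does not stop, (9) shows that the convex set $R_{j+1}$ is safe. Since $d\ge2$, the $i$-th shell is covered by $Ci^{d-2}$ rows of at most $2i+1$ cells. Each row needs at most $C$ passes and straight transfers, each taking time $C\rho^{1/r}$. Summing over the shells gives both bounds. If $\rho\le\ell$, the procedure stopped at an estimate below $\theta$ in $R_{j+1}$, and (9) gives the last claim. ∎

### C. The exploration process

The algorithm joins these local regions by depth-first search. Each call records a *patch* $(V,\hat q_V)$ with *seed* $z$ and *seed cell* $Q$. A patch returned by SWEEP *owns* all its cells. Any other patch owns its seed cell and has size $h$. A pair $(Q',w)$ with $w\in Q'$ is *served* if some recorded patch owns $Q'$ and contains $w$.

**Algorithm 2 (Probe and sweep).** Take a reading at $z_s$. If it is below $6\theta$, record $\{z_s\}$ with this estimate as the only patch, and stop. Otherwise call EXPLORE$(Q,z_s)$ for a cell $Q\ni z_s$.

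EXPLORE$(Q,z)$:

1. Set $(V,\hat q_V)\leftarrow$ PROBE$(Q,z)$.
2. If $V=Q$, set $(V,\hat q_V)\leftarrow$ SWEEP$(Q,z)$.
3. Record the patch.
4. While there is an unserved pair $(Q',w)$ with $w\in V$ and $\hat q_V(w)\ge6\theta$, move to $w$ within $V$, call EXPLORE$(Q',w)$, and move back to $z$.

Let $W$ be the union of the patches. Output $l=-B$ and $u=B$ outside $W$. On $W$, output
$$l(w)=\max\Big\{0,\ \max_{V\ni w}\hat q_V(w)-\theta\Big\},\qquad u(w)=\min_{V\ni w}\hat q_V(w)+\theta.$$

If the algorithm stops after the first reading, then $u(z_s)<\epsilon$. In that case $\mathcal R_T(S^{o,\epsilon})$ is empty and the run succeeds. We exclude this case from now on.

By induction every seed has $q\ge5\theta$, so Lemmas 3 and 4 apply to all calls. They give two properties of every patch $V$.

- **(P1)** If $V$ owns $Q'$, $w\in V\cap Q'$ and $q(w)>2\theta$, then $V$ contains a neighborhood of $w$ in $Q'$.
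- **(P2)** If $V$ has size $\rho\le\ell$, some point within $2\rho$ of its seed has $q\le2\theta$.

Property (P1) is immediate for a box. For a patch $V\ne Q$ returned by PROBE, (P2) holds because otherwise $V$ would be both open and closed in $Q$.

**Lemma 5 (Number of patches).** For $\varrho=2^ih\le2\ell$ with $i\ge0$, at most $C\ell^{-1}\varrho^{1-d}$ patches have size in $[\varrho,2\varrho)$.

*Proof.* We first show that each cell $Q$ is the seed cell of at most $C$ patches. By (6), their seeds lie in $U=\{w\in Q:P_Q(w)\ge4\theta\}$, and $q\ge3\theta$ on $U$. By (P1), the intersection of such a patch with $U$ is open and closed in $U$. The patch therefore contains the component of its seed. Later seeds are unserved when chosen, so they lie in other components. Lemma 1(b) bounds the number of components.

Next, distinct seed cells of patches in the given size class have centers at least $\varrho$ apart. This is clear for $\varrho=h$. For $\varrho\ge2h$, the earlier of two such patches is a box $R_j$ with $(j+1)h\ge\varrho$. It serves every pair whose cell it owns, so the later seed cell is not one of its cells.

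If $\varrho>\ell/2$, there are at most $C\varrho^{-d}\le C\ell^{-1}\varrho^{1-d}$ such centers. Otherwise (P2) applies. Each center is then within $5\varrho$ of both $\{q\ge5\theta\}$ and $\{q\le2\theta\}$, and Lemma 2 gives the bound. ∎

*Proof of Theorem 2.*

*Termination and safety:* Since $d\ge2$, summing Lemma 5 shows that there are at most $C\ell^{-1}h^{1-d}$ patches. Every loop iteration creates a patch, so the algorithm terminates, and it does so at $x_s$. All motion is safe by Lemmas 3 and 4. These lemmas also give $l\le q\le u$, and $S^p=W$ is compact.

*Exploration:* Let $w\in W$ satisfy $u(w)\ge\epsilon=7\theta$, and take a patch $V\ni w$. Then $\hat q_V(w)\ge6\theta$ and $q(w)\ge5\theta$. The loop of $V$ has ended, so $(Q',w)$ is served for every cell $Q'\ni w$. By (P1), $W$ contains a neighborhood of $w$ in $D$.

Now consider a continuous path in $S^{o,\epsilon}$ that starts at $z_s$. The set of times at which it lies in $W$ is nonempty, closed and open. Hence the path stays in $W$. This proves $\mathcal R_T(S^{o,\epsilon})\subseteq\mathcal R_T(S^p)$ for every $T$.

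*Time:* Since $s>\nu$, we have $h/\ell\le\delta^{1/\nu-1/s}$ with a positive exponent. Consequently
$$h^{1/r}\log(1/\delta)\le C\ell^{1/r},\qquad h\log(1/\delta)\le C\ell.\tag{10}$$
Each patch requires one call of PROBE and at most two transfers within its parent. By Lemmas 1 and 3 and (10), these take time $C\ell^{1/r}$. Over all patches this is $Ch^{1-d}\ell^{-1+1/r}$. By Lemmas 4 and 5, the sweeps take time at most
$$C\sum_{\varrho=2^ih\le2\ell}\ell^{-1}\varrho^{1-d}\Big(\frac\varrho h\Big)^{d-1}\varrho^{1/r}\le Ch^{1-d}\ell^{-1+1/r}.$$
By (5), the total is $C\delta^{-\alpha}$.

*Readings:* In the same way, the number of readings is at most
$$1+C\ell^{-1}h^{1-d}\log(1/\delta)+C\sum_{\varrho=2^ih\le2\ell}\ell^{-1}\varrho^{1-d}(\varrho/h)^d\le N:=\lceil Ch^{-d}\rceil.$$
This bound does not depend on $M$.

*Noise and spacing:* Choose $M$ by (1) with this $N$. Consider an auxiliary run in which all noise after the $N$-th reading is set to zero. With probability at least $1-p$, all its readings are accurate. It then takes at most $N$ readings, and so it coincides with the actual run. The number of measurements is at most $NM\le Cn_\epsilon(\delta p)$.

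If $\Delta>0$, wait for time $\Delta$ before each pass and before each measurement at rest. A pass with $n$ equally spaced measurements needs additional time at most $C\Delta n$, as shown in the proof of Lemma 1. The total addition is at most $C\Delta NM$. ∎

## VI. Lower Bound on the Exploration Time

We now show that both length scales in (5) are unavoidable. Hiding a small bump is the standard argument for sample lower bounds [6]. We hide the bumps in rooms where safety forces the robot to move slowly, although each room can be reached within the horizon.

**Theorem 3 (Lower bound).** Let Assumption 3 hold, fix $T>0$, and let $p\le1/8$. Let the noise be i.i.d. Gaussian with variance $\varsigma^2\ge0$. Suppose that, for every $q$ with $\|q\|_k\le B$ and $q(z_s)\ge\epsilon$, a possibly randomized algorithm succeeds within time $\bar t$ and $\bar n\le\infty$ measurements with probability at least $1-p$. Then, for $\delta\le\delta_0$,
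$$\bar n\ge c\,n_\epsilon(p),\qquad\bar t\ge c\big(\delta^{-\alpha}+\Delta\,n_\epsilon(p)\big).$$
The constants $c,\delta_0>0$ may also depend on $T$.

*Proof.*

*One room:* In the tile $[-r-3,r+3]^d$, consider the walls
$$\mathcal W=\bigcup_{j=2}^{r+2}\{y:\ \|y\|=j,\ (-1)^jy_1\le1\}.$$
These are nested cube surfaces with openings on alternating sides. Call $[-1,1]^d$ the *core*. Since $d\ge2$, the shells between the walls are connected. Hence some polygonal path in the tile joins a corner to the origin and avoids $\mathcal W$. Fix a smooth function $g$ with values in $[0,1]$ and support in the interior of the tile, which equals one on $\mathcal W$ and zero on the core and on this path.

*The environment:* Let $L=c_1\min\{1,T^r\}$ with a small $c_1\le1/2$. After reflecting coordinates, $z_s+[0,L]^d\subseteq D$. Put $\ell_0=C_2\delta^{1/s}$. Starting at $z_s$, pack this cube with a grid of tiles scaled by $\ell_0$. For small $\delta$ there are at least $c(L/\ell_0)^d$ tiles. Denote their centers by $o_i$, and set
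$$q_0(z)=\epsilon-2\epsilon\sum_ig\big((z-o_i)/\ell_0\big).$$
The summands have disjoint supports, so $\|q_0\|_{H^j(D)}\le C_j\epsilon\ell_0^{-j}$ for integers $j\ge0$. Interpolation gives $\|q_0\|_k\le C\epsilon\ell_0^{-s}$, which is at most $B/2$ for large $C_2$. On the walls, $q_0=-\epsilon$.

Every core point is joined to $z_s$ by at most $C$ segments in $\{q_0=\epsilon\}$: first $d$ segments along grid edges, then the scaled path, then one segment in the core. By Lemma 1(a), the round trip takes time $CL^{1/r}\le T$ for small $c_1$. The robot can wait at $x_s$ for the remaining time. Thus a successful run on $q_0$ must include every core in $S^p$.

*A speed limit:* We claim that a trajectory that is safe for $q_0$ satisfies
$$\|\dot z(t)\|\le C\ell_0^{1-1/r}\quad\text{for almost every }t\text{ with }z(t)\text{ in a core}.\tag{11}$$
For $r=1$ this is the bounded effort property. Let $r\ge2$, and let $z(t)$ lie in the core with center $o_i$. Put $y=(z-o_i)/\ell_0$ and $\tau=(\ell_0/a_+)^{1/r}$. Let $Y$ be the Taylor polynomial of $y$ at $t$, of degree at most $r-1$. Bounded effort gives $\|y-Y\|\le1$ on $[t-\tau,t]$.

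Suppose that $\|y\|$ reaches $r+2$ in this interval. Going backwards from $t$, it first reaches the values $j=2,\dots,r+2$ in this order. At these times safety requires $(-1)^jy_1>1$, and hence $(-1)^jY_1>0$. Then $Y_1$ changes sign $r$ times, which its degree forbids.

It follows that $\|Y\|\le r+3$ on $[t-\tau,t]$. Equivalence of norms on polynomials gives $\|\dot Y(t)\|\le C/\tau$. Since $\dot z(t)=\ell_0\dot Y(t)$, this proves (11).

*Hidden obstacles:* Put $h_0=C_3\delta^{1/\nu}$. For small $\delta$ we have $2h_0\le\ell_0$. The cores then contain $J\ge c(L/h_0)^d$ disjoint open cubes $O_j$ of radius $2h_0$, with centers $v_j$. Fix a smooth $\psi$ with values in $[0,1]$, support in $(-1,1)^d$ and $\psi(0)=1$. Define
$$q_j(z)=q_0(z)-2\epsilon\,\psi\big((z-v_j)/h_0\big),\qquad 1\le j\le J.$$
By scaling and interpolation, the perturbation has norm at most $C\epsilon h_0^{-\nu}$, which is at most $B/2$ for large $C_3$. Hence $\|q_j\|_k\le B$, $q_j(z_s)=\epsilon$ and $q_j(v_j)=-\epsilon$. A successful run on $q_j$ has $v_j\notin S^p$.

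Let $\mathbb P_j$ be the law of the run on $q_j$. Let $n_j$ count the measurements at distance less than $h_0$ from $v_j$. Runs on $q_0$ and $q_j$ with the same randomness coincide until such a measurement is taken. Therefore
$$\mathbb P_0(n_j=0,\ v_j\in S^p)=\mathbb P_j(n_j=0,\ v_j\in S^p)\le p.$$
Let $\mathcal E$ be the event of success on $q_0$ within both budgets. On $\mathcal E$, all $v_j$ lie in $S^p$. Summing over $j$ and applying Markov's inequality gives
$$\mathbb P_0\big(\mathcal E,\ \#\{j:n_j=0\}>J/2\big)\le2p.$$
With probability at least $1-3p>0$, the event $\mathcal E$ therefore occurs and $n_j\ge1$ for at least $J/2$ indices. In particular, $\bar n\ge J/2$.

For each of these indices, the robot travels a distance of at least $h_0$ inside $O_j$. The cubes are disjoint, so (11) yields
$$\bar t\ge cJh_0\,\ell_0^{-1+1/r}\ge c\,\delta^{-\alpha}.$$

*Measurements:* Let $\varsigma>0$ and $\bar n<\infty$. Abort any run that requests more than $\bar n$ measurements, and let it return $S^p=\emptyset$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le2\epsilon^2\varsigma^{-2}\,\mathbb E_0n_j$. The Bretagnolle–Huber inequality [18, Theorem 14.2] gives
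$$2p\ge\mathbb P_0(v_j\notin S^p)+\mathbb P_j(v_j\in S^p)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_j)}.$$
Summing the resulting bounds on $\mathbb E_0n_j$, we obtain $\bar n\ge J\varsigma^2\log(1/(4p))/(2\epsilon^2)$. Together with $\bar n\ge J/2$, this proves $\bar n\ge cn_\epsilon(p)$.

If $\Delta>0$, a run of length $\bar t$ takes at most $1+\bar t/\Delta$ measurements. Applying the last bound to this budget gives $\bar t\ge c\Delta n_\epsilon(p)$ for small $\delta$. Averaging the two bounds on $\bar t$ completes the proof. ∎

Thus, for $\Delta=0$, the optimal time is $\Theta((B/\epsilon)^\alpha)$ at every noise level and every fixed horizon.

**Remark 1 (Slow sensors).** For $\Delta>0$ and exact measurements, Theorems 2 and 3 also match up to constants. With noise, the sensing terms differ only in having $\log(1/(\delta p))$ in place of $\log(1/p)$. The sensing term dominates when $\Delta>0$ is fixed and $\epsilon\to0$. The motion term dominates when $\Delta\,n_\epsilon(\delta p)\le\delta^{-\alpha}$.

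## VII. Conclusion

Boundary access suffices for safe and complete exploration with any continuous kernel on a compact domain. For Matérn kernels, no algorithm of the given horizon can do without it. For Matérn kernels and systems of order $r$, we also found the optimal exploration time up to constants. It is set by two lengths: the size of the smallest hidden obstacle, and the scale at which obstacles can fill the domain.

The sharp rate does not cover nonholonomic vehicles. For the unicycle and the car, Theorem 1 gives $\tilde O(\epsilon^{-d/\nu})$, and their optimal exponents remain open. We have not optimized the constants or tested the algorithms numerically.

## Appendix

### A. Systems with boundary access

*Proof of Proposition 1.* (a) This is the geometric step in the proof of [1, Theorem 2]; we include a short argument. Write $R=\mathcal R_T(S)$ and $R'=\mathcal R_T(D)$. Assumption 4 of [1] says that each of these sets is the closure of its interior, and that its interior meets arbitrarily small balls around a boundary point in path-connected sets. Assumption 5 says that $\partial R\subseteq\partial S\cup\partial R'$.

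The trace $\Gamma\subseteq R'$ starts in the closed set $R$ and leaves it. Choose $z\in\Gamma\cap R$ that is a limit of points of $\Gamma\setminus R$. There are arbitrarily small balls $O$ around $z$ for which $O\cap(R')^\circ$ is connected. Since $R$ and $R'$ are the closures of their interiors, this set meets both $R^\circ$ and the complement of $R$. It therefore contains a point of $\partial R$. That point lies in $(R')^\circ\subseteq D^\circ$, so Assumption 5 places it in $\partial S\cap D^\circ\subseteq\partial_DS$. Shrinking $O$ gives $z\in\partial_DS$, as required.

(b) We use time scaling, a classical tool in robotics [19]. Reversing time and the sign of $v$ preserves round trips. We may thus assume that the trip is outside $S$ at some time in $[0,T/2]$. Let $t_1$ be the infimum of such times. Then $z([0,t_1])\subseteq S$ and $z(t_1)\in\partial_DS$. If $t_1=0$, resting at $x_s$ suffices.

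Otherwise put $\tau(t)=t_1\sin(t/t_1)$ for $0\le t\le\pi t_1$. The curve $(\xi(\tau),\dot\tau\,v(\tau))$ solves the dynamics with inputs $a'(\tau)$ and
$$\dot\tau^2a(\tau)+\ddot\tau\,v(\tau)=\cos^2(t/t_1)\,a(\tau)-\sin^2(t/t_1)\,\frac{v(\tau)}{\tau}.$$
Since $v(0)=0$, the quotient $v(\tau)/\tau$ is an average of admissible accelerations. Convexity and symmetry make the new acceleration and velocity admissible. This round trip stays in $S$, visits $z(t_1)$ and lasts $\pi t_1\le\pi T/2$. Resting at $x_s$ fills the remaining time. ∎

*Example:* Let $\ddot z=a$ with $|a|\le1$, $D=[-2,2]$, $S=[-1,1]$ and $\mathbb X=\{(0,0)\}$. For large $T$, the distances needed to accelerate and to brake give
$$\mathcal R_T(S)=\{|z|+\dot z^2/2\le1\},\qquad\mathcal R_T(D)=\{|z|+\dot z^2/2\le2\}.$$
The state $(0,\sqrt2)$ lies on the boundary of the first set. It is interior to the second set and to the state constraint $\{|z|\le1\}$. Thus Assumption 5 of [1] fails, while Proposition 1(b) applies.

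### B. Auxiliary lemmas for Theorem 2

*Proof of Lemma 1.* Fix a smooth increasing bijection $\phi$ of $[0,1]$ whose derivatives vanish at both ends. Let $\zeta:[0,1]\to D$ be a $C^r$ curve whose derivatives of orders $1,\dots,r$ are bounded by $Cb$, where $b\le1$. The $j$-th derivative of $\zeta(\phi(t/\tau))$ is bounded by $Cb\tau^{-j}$. For a large constant $C'$ and any $\tau\ge C'b^{1/r}$, this is at most $a_-$ for all $1\le j\le r$. By the actuation property, the curve can be traversed in time $\tau$.

Applied to a segment, this proves (a). Points whose parameters differ by $1/n$ are passed at times at least $\tau/(n\max\phi')$ apart. Increasing $\tau$ by $C\Delta n$ therefore enforces the spacing $\Delta$.

For (b), rescale the cell and apply Fact 2. The derivatives of each map up to order $r$ are Lipschitz, so the map extends to a $C^r$ map on the closed cube. Since $U$ is closed, the extended images still lie in $U$. Thus $U$ is a union of at most $C$ compact connected images, and it has at most $C$ components.

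Any two points of a component are linked by a chain of at most $C$ images in which consecutive images intersect. Otherwise the component would split into two disjoint nonempty compact sets. Within each image, follow the image of a straight segment. In the original coordinates these curves have derivatives bounded by $Ch$, so each takes time $Ch^{1/r}$. ∎

*Proof of Lemma 2.* We use an adaptive partition in the manner of Birman and Solomyak [20]. Starting from $D$, split a cube $R$ into $2^d$ equal cubes whenever $C_1h_R^\nu|q|_{s,R}>\theta$. By (4), the number of split cubes of side $2^{-j}$ is at most
$$\min\{2^{jd},\ C\delta^{-2}2^{-2j\nu}\}.$$
Use the first bound when $2^{-j}\ge\ell$ and the second otherwise. Since $\delta^{-2}=\ell^{-2\nu-d}$, the sum over $j$ is at most $C\ell^{-d}$. The final partition therefore has $N_0\le C\ell^{-d}$ cubes. By Fact 1, each of them has a polynomial $P_R\in\Pi$ with $|q-P_R|\le\theta$ on $R$.

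Let $\Sigma$ be the union of the boundaries of these cubes and of the sets $R\cap\{P_R=7\theta/2\}$ with $P_R$ nonconstant. Every segment from $\{q\ge5\theta\}$ to $\{q\le2\theta\}$ meets $\Sigma$. Indeed, either it meets the boundary of a cube, or it stays in one cube, where $P_R$ falls from at least $4\theta$ to at most $3\theta$. Each point in the statement is thus within $5\varrho$ of $\Sigma$.

The open cubes of radius $\varrho/2$ around these points are disjoint and lie within $6\varrho$ of $\Sigma$. By Fact 3, and the same elementary bound for cube boundaries, their number is at most
$$C\varrho^{-d}\sum_R\varrho\,(h_R+\varrho)^{d-1}\le C\varrho^{1-d}\sum_Rh_R^{d-1}+CN_0.$$
Since $\sum_Rh_R^d=1$, Hölder's inequality gives $\sum_Rh_R^{d-1}\le N_0^{1/d}\le C/\ell$. Finally, $\varrho\le\ell$ gives $N_0\le C\ell^{-1}\varrho^{1-d}$. ∎
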